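# Divide and Wait: Position-wise Thompson Sampling Can Take a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Position-wise bandits optimize a black-box function on $\{0,1\}^n$ by running one bandit per coordinate and crediting each with the same scalar reward. We ask how long this takes when the only local optimum is the global one. For Gaussian Thompson sampling, no fixed number of exponentials bounds the answer. Along a forced path of improvements, each return to an abandoned arm exponentiates the time at which it was abandoned, and we determine the height of the resulting tower exactly. The height is $\Omega(n)$ on an objective made of overlapping windows of eight bits, which local search solves in polynomial time. With windows of ten bits it is $2^{\Omega(n)}$. Tuning does not remove the phenomenon. On one noiseless objective with values in $(0,2]$, every sampling variance above an exponentially small threshold gives expected regret at least $T/3$, for all horizons $T$ up to a tower of height $2^{\Omega(n)}$.

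## 1 Introduction

A combinatorial search space is too large for a learner to keep statistics on every solution. The Divide & Learn (D&L) framework of Singh et al. (2026) instead keeps a count and a running average for each position–action pair. Every evaluation updates all the pairs it used with the same reward. The authors group positions into overlapping windows of size $d$, state a regret bound of order $d\sqrt{T\log T}$, and suggest that any no-regret rule can serve as a position-level expert. Their best-performing variant uses Thompson sampling.

The evident danger for such a method is a bad local optimum. Suppose there is none. **How long does position-wise Thompson sampling take to climb to the top?**

The difficulty is that the averages become stale. An arm abandoned at time $t$ carries up to $t$ observations, all made when the other positions were worse than they are now. If progress later requires that arm, the sampler neglects it for a time exponential in this count. During the wait, other arms accumulate much larger counts, and one of them can be the next to be abandoned and needed again.

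**Contributions.**

- **An exact tower law.** On a forced path, the time of each improvement lies between two towers of the same height. The height is a simple function of the order in which positions flip (Theorem 5.2).
- **Towers from overlapping windows.** Windows of constant size produce towers of exponential height. Polynomially bounded integer objectives already produce linear height (Theorem 5.3).
- **A lower bound that survives tuning.** A single objective defeats every variance that is not exponentially small, including variances chosen with knowledge of the horizon (Theorem 5.4).

We study the Thompson expert on its own, with D&L's running averages and the standard Gaussian sampler. The full D&L algorithm also uses EXP3 and local refinement, and our lower bounds are not claims about that combination.

## 2 Related Work

**Independent Bandits with a Shared Reward.** One bandit per factor is a standard baseline in multivariate testing (Hill et al., 2017). For independent gradient bandits, Li et al. (2026) prove stationarity guarantees, exhibit traps, and give conditions for global convergence. Xiong et al. (2024) prove almost sure convergence of two independent Thompson samplers under a condition on the payoffs.

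**Failures of Thompson Sampling.** Gaussian Thompson sampling has near-optimal regret on an ordinary bandit (Agrawal and Goyal, 2013). It is well understood that an underestimated arm can be neglected for a long time, and Fan and Glynn (2021) derive heavy regret tails from this effect. Qin and Russo (2022) study confounding by external time variation. Zhang and Combes (2021) prove regret exponential in the dimension for combinatorial semi-bandits. In our setting the environment is stationary and may be noiseless, so the learner creates the misleading data itself.

**Slow Learning in Potential Games.** The closest lower bounds concern full-information dynamics. Panageas et al. (2023) show that fictitious play can take exponential time in a common-payoff game. Anagnostides et al. (2026) obtain exponential bounds for follow-the-regularized-leader and a doubly exponential bound for multi-player fictitious play. We take from these works the idea of forcing play along a path on which accumulated history delays each move.

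**Long Paths.** Unimodal functions with exponentially long improving paths go back to Horn et al. (1994). Cohen et al. (2020) obtain exponentially long steepest ascents at bounded treewidth. Our objectives are variants of these constructions. The new part is the analysis of the sampler on them.

## 3 Preliminaries

**Problem Statement.** The learner maximizes $f:\{0,1\}^n\to\mathbb R$, whose maximum is $f^*$. In round $t$ it evaluates $x_t$ and observes only $f(x_t)+\epsilon_t$. Given the past and $x_t$, the noise has mean zero, and $|\epsilon_t|\le\sigma$. The regret is
$$R(T)=\sum_{t\le T}\big(f^*-f(x_t)\big).$$

**Windows and Unimodality.** Two solutions are *neighbors* if they differ in one position. An objective is *unimodal* if every solution but one has a strictly better neighbor. It has *windows of size $d$ and overlap $o$* if it is a sum of functions of $d$ consecutive coordinates, with successive windows sharing $o$ coordinates.

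**Towers.** We write $\exp^{(h)}$ and $\log^{(h)}$ for $h$-fold iterates, and $\mathrm{Tow}(h)=\exp^{(h)}(1)$. The Hamming weight of $x$ is $|x|$.

## 4 The Position-wise Sampler

### 4.1 Online Learning Formulation

An *arm* is a pair $(i,a)\in[n]\times\{0,1\}$. Its count $N_{i,a}$ is the number of rounds so far in which position $i$ took the value $a$. Its mean $V_{i,a}$ is the average reward in those rounds.

> **Algorithm 1.** Parameters: variance $v>0$ and warm-up size $w\ge1$.
>
> 1. Repeat $w$ times: evaluate a uniformly random solution and then its complement.
> 2. In each later round, draw independent $\theta_{i,a}\sim\mathcal N(V_{i,a},\,v/N_{i,a})$. Evaluate the solution with $x_i=\arg\max_a\theta_{i,a}$.
>
> Every evaluation updates the count and mean of all $n$ arms that it uses.

We call $w=1$ a *cold start*. After the warm-up, positions are independent given the past, and position $i$ plays $0$ with probability $\Phi(Z_i)$, where $\Phi$ is the standard normal distribution function and
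$$Z_i=(V_{i,0}-V_{i,1})\sqrt{\frac{N_{i,0}N_{i,1}}{v\,(N_{i,0}+N_{i,1})}}.\tag{1}$$
The algorithm is unchanged if rewards are shifted, or if they are multiplied by $c>0$ and $v$ by $c^2$.

### 4.2 Forced Paths

Let $\underline N_i=\min_aN_{i,a}$, fix $\delta\in(0,1/2]$, and let $C_0$ be a sufficiently large absolute constant.

**Definition 4.1 (Assumptions).**

- **L.1 (Ladder).** There is a path of neighbors $y_0=\mathbf 0,y_1,\dots,y_L$ with $L\ge1$ and $f(y_k)=k$. Every neighbor of $y_k$ other than $y_{k\pm1}$ has value at most $-1$.
- **L.2 (Range and Noise).** We have $\max|f|+\sigma\le B$ and $\sigma^2\le v$.
- **L.3 (Settled Start).** At a stopping time $\tau_0\ge2w$, for some $K\ge\max\{(nB/\delta)^{C_0},1/v\}$, every position satisfies
$$|V_{i,0}|\le0.1,\qquad V_{i,1}\le-0.9,\qquad \underline N_i\ge v\max\{K,\log(\tau_0/v)\}.$$

Assumption L.3 is an intermediate condition. For Theorems 5.3 and 5.4 we prove that the algorithm reaches it.

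Let $i_k$ be the position in which $y_{k-1}$ and $y_k$ differ. Step $k$ is *completed* at the first time $\tau_k>\tau_{k-1}$ at which the arm used by $y_k$ in position $i_k$ has mean at least $k-0.1$. *Stage $k$* consists of the rounds in $(\tau_k,\tau_{k+1}]$. For the last stage, put $\tau_{L+1}=\infty$ and $y_{L+1}=y_L$.

## 5 Regret Bounds

**Definition 5.1 (Depth).** Let $k^-$ be the last step before $k$ that flips position $i_k$, with $k^-=0$ if there is none. Set
$$h_0=0,\qquad h_k=\max\{h_{k-1},\,h_{k^-}+1\}.$$

**Theorem 5.2 (Tower Law).** Assume L.1–L.3. With probability at least $1-\delta$, given the history at $\tau_0$, both statements below hold.

(a) In every round of every stage $k$, the conditional probability of playing outside $\{y_k,y_{k+1}\}$ is at most $ne^{-K/25}$.

(b) For $1\le k\le L$,
$$\exp^{(h_k)}(K/200)\;\le\;\tau_k/v\;\le\;\exp^{(h_k)}\big(2K^L\tau_0/v\big).$$
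In particular, $\tau_k\ge\max\{1,v\}\,\mathrm{Tow}(h_k)$.

*Proof Sketch.* Every position except the one due to flip keeps a constant margin between its two means. Such a position deviates with polynomially small probability. Hence the stage ending at time $t$ is polynomially long in $t$, and the arm abandoned at its end has a polynomially large count. That arm cannot recover until the logarithm of the time is comparable to its count. Appendix A gives the full proof.

**Theorem 5.3 (Overlapping Windows).** For all large $m$ there are unimodal integer-valued objectives with a ladder of length $L=f^*$ and the following parameters, where $h=h_{L/2}$ and $B=1+\max|f|$.

| Family | $n$ | Window, overlap | $B$ | $h$ |
|---|---|---|---|---|
| Chain | $4m$ | $8,\ 4$ | $O(n^4)$ | $\ge n/8$ |
| Counter | $5m$ | $10,\ 5$ | $2^{O(n)}$ | $\ge2^{n/5-2}$ |

For both families and an absolute constant $C$:

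(i) If $\sigma\le1$, $v\ge\sigma^2$ and $w\ge(nB)^C(1+v)$, then $\Pr[f(x_t)>f^*/2]\le1/10$ for every $t\le\mathrm{Tow}(h)$. Hence $\mathbb E R(T)\ge f^*T/3$ for all $T\le\mathrm{Tow}(h)$.

(ii) From a noiseless cold start with any $v>0$, we have $\mathbb ER(T)\ge f^*T\,e^{-(nB)^C(1+v)}$ for all $T\le\mathrm{Tow}(h)$.

(iii) From a noiseless cold start with $f$ and $v$ fixed, there is a constant $C'$ such that $\mathbb ER(T)\ge T/(\log^{(h-1)}T)^{C'}$ for all large $T$.

Part (i) uses a warm-up that grows with $v$, and part (ii) weakens as $v$ grows. The next result removes both qualifications, on an objective without the window structure.

**Theorem 5.4 (Tuning Does Not Help).** There is an absolute constant $\gamma>0$ with the following property. For every large $n$ there is a unimodal $g:\{0,1\}^n\to(0,2]$ with maximum $2$ such that, from a noiseless cold start with any $v\ge e^{-\gamma n}$,
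$$\Pr[g(x_t)>3/2]\le1/10\qquad\text{for every }t\le\mathrm{Tow}(2^{\gamma n-3}).$$
Hence $\mathbb ER(T)\ge T/3$ for every horizon in this range.

**Interpretation.** The cost comes from revisiting decisions. Once the ascent has begun, flipping a position for the first time adds nothing to the height of the tower. Undoing a flip made at the current height adds a full level. More initial data and a larger variance do not lower the height.

**Comparison to prior work.** The lower bounds in Section 2 are singly or doubly exponential. We know of no earlier tower-type lower bound for Thompson sampling, or for a standard learning rule in common-payoff games. The objectives themselves are not that hard:

- Exhaustive search optimizes any noiseless objective in $2^n$ evaluations.
- Any improving-flip search solves the chain in $O(n^4)$ flips.
- Both windowed families are linear in $O(n)$ indicator features, so a linear bandit has regret $B\,\mathrm{poly}(n,\log T)\sqrt T$ on them (Dani et al., 2008).

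After a shift, the windowed objectives satisfy Assumptions A.1–A.4 of Singh et al. They violate the local additivity assumption A.5′ that those authors add in their appendix for UCB. Theorem 5.3(iii) shows that A.1–A.4, even with unimodality, give the Thompson expert no $O(T^{1-\varepsilon})$ bound, whatever the instance-dependent constant.

## 6 Conclusion

Position-wise Thompson sampling can need a tower of exponential height to solve a unimodal problem with only short-range interactions. On ladders we identify the height exactly. Since $h_L\le L<2^n$, exponential height is the worst that ladders allow. We do not prove an upper bound for arbitrary objectives, and our use of independent sampling does not cover deterministic UCB. It also remains open whether Theorem 5.4 holds with windows of constant size.

## References

- Agrawal, S. and Goyal, N. (2013). Further optimal regret bounds for Thompson sampling. *AISTATS*.
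- Anagnostides, I., Panageas, I., Patris, N., and Sandholm, T. (2026). (Doubly) exponential lower bounds for follow the regularized leader in potential games. Preprint.
- Cohen, D., Cooper, M., Kaznatcheev, A., and Wallace, M. (2020). Steepest ascent can be exponential in bounded treewidth problems. *Operations Research Letters*, 48.
- Dani, V., Hayes, T., and Kakade, S. (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- Fan, L. and Glynn, P. (2021). The fragility of optimized bandit algorithms. arXiv:2109.13595.
- Hill, D., Nassif, H., Liu, Y., Iyer, A., and Vishwanathan, S. (2017). An efficient bandit algorithm for realtime multivariate optimization. *KDD*.
- Horn, J., Goldberg, D., and Deb, K. (1994). Long path problems. *PPSN III*.
- Li, M., Lai, W., and Wang, H. (2026). Characterizing oblivious common-reward multi-player bandits. arXiv:2610.29673.
- Panageas, I., Patris, N., Skoulakis, S., and Cevher, V. (2023). Exponential lower bounds for fictitious play in potential games. *NeurIPS*.
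- Qin, C. and Russo, D. (2022). Adaptive experimentation in the presence of exogenous nonstationary variation. arXiv:2202.09036.
- Singh, E., Wu, D., Yang, C.-Y., Rosing, T., Yu, R., and Ma, Y.-A. (2026). Divide and Learn: Multi-objective combinatorial optimization at scale. arXiv:2602.11346.
- Xiong, Y., Chen, N., and Gao, X. (2024). Is Thompson sampling susceptible to algorithmic collusion? arXiv:2405.17463.
- Zhang, R. and Combes, R. (2021). On the suboptimality of Thompson sampling in high dimensions. *NeurIPS*.

# Appendix

## A Proof of the Tower Law

### A.1 Notation

Statistics at time $t$ are taken after round $t$. By the choice of $C_0$, each fixed polynomial in $n,B,1/\delta$ that appears below is smaller than $K^{1/10}$. Equation (1) and the bounds $\frac14e^{-z^2}\le\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$ give
$$\Pr[\text{an arm whose mean trails by }D\ge0\text{ is played}]\le e^{-D^2\underline N_i/(4v)},\tag{2}$$
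$$\Pr[\text{an arm with count }N\text{ is played}]\ge\tfrac14e^{-4B^2N/v}.\tag{3}$$

Put $s_k=\tau_k/v$, so that $s_0\ge K$. Define
$$\alpha=\frac1{16B^2},\qquad\beta=K^{-1/2},\qquad\psi(s)=\exp\Big(\frac{\max\{K,\alpha\log s\}}{100}\Big).$$
For $s'\ge s\ge K$,
$$\psi(s)\ge K\log s,\qquad\text{and}\qquad s'-s\ge\psi(s)\ \Longrightarrow\ s'-s\ge\psi(s')/2.\tag{4}$$
The first inequality follows from $e^{y/100}\ge y^3$ for $y\ge K$ and $1/\alpha\le K$. For the second, use $\psi(s)\ge\psi(s')/2$ when $s\ge s'/2$, and $s'-s\ge\max\{e^{K/100},s'/2\}$ otherwise.

We use the following terms in stage $k$.

- The arms of $y_k$ are *held*, and the others are *idle*.
- Position $i_{k+1}$ is the *pivot*, and its idle arm is the *challenger*. Stage $L$ has no pivot.
- The *level* $\lambda_i$ is the last step at most $k$ that flipped $i$, or $0$ if there is none.
- A non-pivot position *strays* when it plays its idle arm.
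- A sample of an arm of position $i$ is *regular* if no other position strays in that round.
- The challenger's first $\lfloor2v\rfloor+1$ plays in the stage are *early*. Its count at time $\tau_k$ is $N^0$.

We will prove the following invariant for $\tau_k\le t\le\tau_{k+1}$.

> **(I$_k$)** Each held arm has mean at least $\lambda_i-0.3$. Each idle arm other than the challenger has mean at most $\lambda_i-0.7$.

At time $\tau_k$ the challenger also obeys the idle bound. This follows from L.3 if $k=0$, and otherwise from (I$_{k-1}$), since $i_{k+1}\ne i_k$. By (2), the invariant implies Theorem 5.2(a).

### A.2 Good Events

Let $\zeta$ be the first time at which an applicable invariant, or the inequality in E1 below, fails. Every round in $(\tau_0,\zeta]$ is drawn from a state that satisfies both.

**Lemma A.1.** With probability at least $1-\delta$, the following hold up to and including time $\zeta$.

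- **E1.** $\underline N_i(t)\ge\alpha v\log(t/v)$ for all $i$ and $t\ge\tau_0$.
- **E2.** For each arm, the sum of its noise since $\tau_0$ is at most $1/100$ of its current count in absolute value.
- **E3.** For every $j$, at most $\beta j$ of an arm's first $j$ samples after $\tau_0$ are irregular. Also, at most $\beta j$ of the first $j$ rounds after $\tau_0$ contain a stray.
- **E4.** Call a play in round $t>\tau_0$ *exceptional* if the arm trailed by at least $0.3$ while $\underline N_i>150v\log(t/v)$. There are fewer than $v$ exceptional plays in total.
- **E5.** In each stage $k$, fewer than $v$ early plays occur in the first $v\psi(s_k)$ rounds.
- **E6.** The challenger of stage $k$ reaches count $40BN^0$ within $v\exp(200B^3N^0/v)$ rounds of $\tau_k$.

*Proof.* *E1.* Assumption L.3 covers $t/v\le S^{16}$, where $S=\max\{e^K,s_0\}$. Take a power of two $s\ge S^2$. By (3), an arm with count below $2\alpha v\log s$ is played with probability at least $s^{-1/2}/4$. There are at least $vs/2$ rounds between $\tau_0$ and $vs$, and $v\ge1/K$. By the Chernoff bound, the count is still below $2\alpha v\log s$ at time $\lfloor vs\rfloor$ with probability at most $\exp(-\sqrt s/(64K))$. Sum over $s$ and the arms, and use monotonicity of counts between powers of two.

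*E2.* The maximal Azuma inequality bounds the probability that an arm's noise sum ever exceeds $a+bj$ after $j$ samples by $e^{-2ab/\sigma^2}$. Take $a=Kv/100$ and $b=1/100$, use $v\ge\sigma^2$, and treat both signs.

*E3.* By (2) and independence across positions, each event being counted has conditional probability at most $\eta=ne^{-K/25}$. Each of the $2n+1$ assertions therefore fails with probability at most $\sum_{j\ge1}2^j\eta^{\beta j}\le4e^{-\sqrt K/50}$.

*E4.* By (2), an arm trailing by $0.3$ is played with probability at most $e^{-\underline N_i/(50v)}$. The expected number of exceptional plays is thus at most $n\sum_{t>\tau_0}(v/t)^3\le nv/K^2$. Apply Markov's inequality.

*E5.* At most $2v$ plays of the challenger in this stage precede an early play. They move its mean by at most $4B/K\le0.1$, so it still trails by $0.3$. By L.3 and E1, each round contains an early play with probability at most $\psi(s_k)^{-2}$. Markov's inequality bounds the failure probability by $1/\psi(s_k)\le e^{-K/100}$ per stage.

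*E6.* By (3), the expected wait is at most $160BN^0\exp(160B^3N^0/v)$. Since $N^0/v\ge K$, Markov's inequality bounds the failure probability by $e^{-K}$ per stage.

There are $L\le B$ stages with a pivot, so the failure probabilities sum to less than $\delta$. ∎

From now on we work on this event.

### A.3 The Challenger

**Lemma A.2.** Let $k<L$ and $\tau_k\le t\le\min\{\tau_{k+1},\zeta\}$.

(a) If all early plays have occurred by time $t$, then $N^0\le150v\log(t/v)$ and $t-\tau_k\ge v\psi(t/v)/2$. They all occur before the stage ends or in its last round.

(b) The stage ends no later than the round in which the challenger's count reaches $40BN^0$.

(c) By time $t$, the challenger has at most $10^4Bv\log(t/v)$ plays in this stage. At most $K^{-1/3}\min_i\underline N_i(t)$ of them are irregular.

*Proof.* (a) There are more than $2v$ early plays. By E4 and E5, one of them is not exceptional and occurs in a round $t'>\tau_k+v\psi(s_k)$. By (4), the pivot's held arm then has count at least
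$$t'-\tau_k-2v\ge v\big(\psi(t'/v)/2-2\big)>150v\log(t'/v).$$
The play is not exceptional, so the challenger's count must be at most $150v\log(t'/v)$. This bounds $N^0$, and (4) gives the bound on $t-\tau_k$. Until the last early play, the challenger's mean is at most $k-0.6$, so the stage cannot end sooner.

(b) The challenger's regular samples in this stage have value $k+1$. By E2 and E3, its mean at count $N$ is at least
$$k+1-2B(N^0/N+\beta)-0.02.$$
This is at least $k+0.9$ once $N\ge40BN^0$.

(c) If there have been at most $2v$ plays, both claims are immediate from $\underline N_i\ge Kv$. Otherwise (a) and (b) bound the challenger's whole count by $41BN^0\le10^4Bv\log(t/v)$. By E3 and E1, its irregular samples number at most $(10^4B\beta/\alpha)\min_i\underline N_i(t)$. ∎

### A.4 The Invariant Never Fails

We verify (I$_k$) at every time $t\le\zeta$ in $[\tau_k,\tau_{k+1}]$. Together with E1, this shows that $\zeta=\infty$.

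**Held arms.** A held arm of level $\lambda$ had mean at least $\lambda-0.1$ at time $\tau_\lambda$. Its regular samples since then are ladder points of value at least $\lambda$. By E2 and E3, its mean is at least
$$\lambda-0.1-0.02-2B\beta\ge\lambda-0.3.$$

**Idle arms.** Consider the idle arm of a non-pivot position $i$ of level $\lambda$. At time $\tau_0$ its mean was at most $\lambda-0.9$, by L.3.

A regular sample of this arm from stage $k'\le k$ is $y_{k'}$ or $y_{k'+1}$, possibly with position $i$ flipped. By L.1, it either has value at most $-1$ or equals some $y_l$ with $l\le k'+2$. The points $y_\lambda,\dots,y_{k+1}$ all use the other arm of $i$. So every regular sample since $\tau_0$ has value at most $\lambda-1$, except for plays of $y_{k+2}$ during stage $k$.

Those plays are irregular samples of the challenger, and Lemma A.2(c) bounds their number. The mean is therefore at most
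$$\lambda-0.9+0.01+2B(\beta+K^{-1/3})\le\lambda-0.7.$$

This proves the invariant and Theorem 5.2(a). By E6 and Lemma A.2(b), the times $\tau_1,\dots,\tau_L$ are finite.

### A.5 Lower Bound

By Lemma A.2 and (4), the arm abandoned at step $k\ge1$ has count at least
$$\tau_k-\tau_{k-1}-10^4Bv\log s_k\ge v\psi(s_k)/4.$$
If $l^-=k$, this arm is the challenger in stage $l-1$. Lemma A.2(a) then gives
$$150\log s_l\ge\psi(s_k)/4.$$
Put $u_k=\sqrt{\psi(s_k)}$. This sequence is nondecreasing and at least $e^{K/200}$. The last inequality yields
$$\log u_l\ge\frac{\alpha}{200}\log s_l\ge\frac{\alpha u_k^2}{120000}\ge u_k.$$
Induction on Definition 5.1 gives $u_k\ge\exp^{(h_k)}(K/200)$ for $k\ge1$. Finally, $s_k\ge\psi(s_k)/2\ge u_k$ by Lemma A.2(a).

For the last assertion of the theorem, note that $e^{K/200}\ge Ke$ and $e^{Ky}\ge Ke^y$ for $y\ge1$. Hence $\tau_k\ge vK\,\mathrm{Tow}(h_k)$, and $vK\ge\max\{1,v\}$.

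### A.6 Upper Bound

Fix $k<L$ and let $\lambda=(k+1)^-$. The challenger of stage $k$ has been idle since $\tau_\lambda$. At any time $t\in[2\tau_\lambda,\tau_k]$, E3 shows that the other arm of its position has count at least
$$t-\tau_\lambda-\beta t\ge t/4>150v\log\big((t+1)/v\big).$$
So each non-exceptional play of the idle arm in this period requires its own count to be at most $150v\log s_k$. By E4,
$$N^0\le\max\{2\tau_\lambda,\ 150v\log s_k+1\}+v\le v\,(3s_\lambda+150\log s_k).$$
Event E6 and Lemma A.2(b) now give $\log s_{k+1}\le K\max\{s_\lambda,\log s_k\}$. Iterating,
$$\log s_k\le K^L\max_{1\le l\le k}s_{l^-}.$$
The numbers $W_k=2K^Ls_k$ therefore satisfy $W_k\le\exp(\max_{l\le k}W_{l^-})$. Since $h_{l^-}\le h_k-1$ for $1\le l\le k$, induction gives $W_k\le\exp^{(h_k)}(W_0)$. This completes the proof of Theorem 5.2. ∎

## B The Windowed Objectives

Both families use blocks $b_1,\dots,b_m$. Block $j$ has a rank $\rho_j$ and a penalty $\pi_j$. These are nonnegative integers determined by $b_{j-1}$ and $b_j$, and $\sum_j\rho_j\le2L$ always. Set
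$$f_0=\sum_j\rho_j-(2L+1)\sum_j\pi_j.$$
Call a solution *legal* if its total penalty is zero. Illegal solutions have $f_0\le-1$, and any flip that lowers the total penalty raises $f_0$. To obtain a unimodal objective with a ladder, it suffices to check two properties.

1. The legal solutions, ordered by total rank $0,\dots,L$, form an induced path starting at $\mathbf 0$.
2. Every illegal solution has a flip that lowers the total penalty.

### B.1 The Chain

Blocks have three bits, and $L=4m$. The words
$$000,\quad100,\quad110,\quad111,\quad011$$
have ranks $0,\dots,4$, and all other blocks have rank $0$. Block $j$ is *open* if $j=1$ or $b_{j-1}=011$. An open block has penalty $0$ if it is one of the five words, and $1$ otherwise. A closed block has penalty $|b_j|$, except that a closed $011$ has penalty $4(m-j+1)$.

A legal solution consists of copies of $011$, then one of the five words, then zeros. Only consecutive words in the list are neighbors, which gives property 1.

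For property 2, clear the rightmost $1$ in a block with positive penalty. If the block is not $011$, its penalty falls and no other penalty changes. If it is $011$, its penalty falls by $4(m-j)+3$, while that of the next block rises by at most $4(m-j)$.

The first bit of block $j$ flips at steps $4j-3$ and $4j$, and every other bit flips once. Thus $h_k=1+\lfloor k/4\rfloor$ for $k\ge1$, and $h_{L/2}\ge m/2$.

### B.2 The Counter

Blocks have four bits. The words
$$c_0,\dots,c_7=0000,\ 1000,\ 1100,\ 1110,\ 1111,\ 0111,\ 0011,\ 0001$$
form an induced cycle, and we put $c_8=c_0$. Each block has an ordered list of allowed words. Block $1$ has the list $(c_0,\dots,c_4)$. If $b_{j-1}=c_s$, block $j$ has the following list.

| $s\bmod4$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| List | $(c_0)$ | $(c_0,\dots,c_4)$ | $(c_4)$ | $(c_4,\dots,c_8)$ |

If $b_{j-1}$ is not one of the words, the list is $(c_0)$. Let $e_j$ be the index of $b_j$ in its list, counted from $0$, with $e_j=0$ if it is absent. With $L_l=4(2^l-1)$ and $L=L_m$, define
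$$\rho_j=e_j+\lfloor e_j/2\rfloor L_{m-j},\qquad\pi_j=5^{m-j}\cdot(\text{Hamming distance from }b_j\text{ to its list}).$$
Then $\sum_j\rho_j\le\sum_{l\le m}L_l\le2L$.

We prove property 1 by induction on $m$, allowing either five-word list for block $1$. The claim is that the legal solutions form an induced path from the list's first word followed by zeros to its last word followed by zeros, with rank increasing by one at each step. The case $m=1$ is clear. For $m>1$ the legal solutions are as follows.

| $e_1$ | Remaining blocks | Total rank |
|---|---|---|
| $0$ | $(c_0,c_0,\dots)$ | $0$ |
| $1$ | the path for $(c_0,\dots,c_4)$ | $1,\dots,1+L_{m-1}$ |
| $2$ | $(c_4,c_0,\dots)$ | $2+L_{m-1}$ |
| $3$ | the path for $(c_4,\dots,c_8)$ | $3+L_{m-1},\dots,3+2L_{m-1}$ |
| $4$ | $(c_0,c_0,\dots)$ | $4+2L_{m-1}=L_m$ |

These rows join into a path. Two legal neighbors in the same row are consecutive by induction. Two in different rows have consecutive values of $e_1$ and the same remaining blocks, so they too are consecutive.

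For property 2, move a penalized block $j$ one flip toward its list. This lowers $\pi_j$ by $5^{m-j}$ and raises $\pi_{j+1}$ by at most $4\cdot5^{m-j-1}$.

In the first half of the path, the last block traverses $2^{m-2}$ five-word lists. Each traversal flips each of its bits once, so $h_{L/2}\ge2^{m-2}$. We will also use the fact that the nonzero blocks of a legal solution form a prefix. Hence **at most $8^l$ legal solutions have Hamming weight $l$**.

### B.3 Guard Bits

Append a guard bit $\chi_j$ to each block. With $M=\max|f_0|$ and $Q=4M+8$, put
$$f=f_0-Q\sum_j\chi_j(1+|b_j|).$$
Clearing a guard always improves $f$, and any solution with a guard set has $f\le-1$. So $f$ is unimodal and has the same ladder. Each term depends on two consecutive blocks, which gives the window sizes in Theorem 5.3. The bounds on $B$ follow from $M=O(m^3)$ for the chain and $M=2^{O(m)}$ for the counter.

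Let $\bar f_{i,a}$ be the uniform average of $f$ over $\{x:x_i=a\}$. The guard term contributes at least $Q/2$ to $\bar f_{i,0}-\bar f_{i,1}$ and at most $-Q$ to $\bar f_{i,1}$. Therefore
$$\bar f_{i,0}-\bar f_{i,1}\ge4,\qquad\bar f_{i,1}\le-8\qquad\text{for every }i.\tag{5}$$

## C Reaching a Settled State

Throughout this section $\delta=1/100$ and $K_0=(nB/\delta)^{C_0}$. Unless stated otherwise, $K=\max\{K_0,1/v\}$.

### C.1 A Small Lead Suffices

**Lemma C.1.** Assume L.1 and L.2. Suppose that at a stopping time $t_1\ge2w$, every position satisfies
$$\underline N_i\ge t_1/4,\qquad V_{i,1}\le-1,\qquad V_{i,0}-V_{i,1}\ge D,$$
where $0<D\le1$ and $D^2t_1\ge4Kv\log(3/D)$. Then, with conditional probability at least $1-\delta$, L.3 holds at $\tau_0=\lceil20B\rceil t_1$, and each round in $(t_1,\tau_0]$ has conditional probability at least $1-\delta$ of playing $\mathbf 0$.

*Proof.* Let $J$ count the rounds after $t_1$ that do not play $\mathbf 0$. Stop if $J>Dt_1/(400B)$, or if some arm's noise sum since $t_1$ exceeds $Dt_1/200$ in absolute value.

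Before stopping, $V_{i,1}$ moves by at most $0.02D$. Since $f(\mathbf 0)=0$, the mean $V_{i,0}(t)$ is within $0.03D$ of $V_{i,0}(t_1)N_{i,0}(t_1)/N_{i,0}(t)$. That quantity is at least
$$\min\{V_{i,0}(t_1),0\}\ge V_{i,1}(t_1)+D.$$
So every lead stays above $D/2$. By (2), a round differs from $\mathbf 0$ with probability at most $n(D/3)^{K/16}$.

By Markov's inequality, $J$ causes a stop by time $\tau_0$ with probability at most $8400B^2n(D/3)^{K/16}/D$. By the maximal Azuma inequality, the noise causes one with probability at most $4ne^{-\Omega(K/B)}$. The sum is less than $\delta$.

If there is no stop, then $N_{i,0}(\tau_0)\ge18Bt_1$. Hence $|V_{i,0}(\tau_0)|\le1/18+0.03<0.1$ and $V_{i,1}(\tau_0)\le-0.98$. The count condition in L.3 follows from $\underline N_i/v\ge t_1/(4v)\ge K$. ∎

### C.2 Proof of Theorem 5.3

**(i)** Each warm-up pair gives each arm $(i,a)$ one uniform sample from $\{x:x_i=a\}$. By the Hoeffding and Azuma inequalities, with probability at least $1-\delta$ all means at time $t_1=2w$ are within $1$ of $\bar f_{i,a}$. By (5), Lemma C.1 applies with $D=1$. Theorem 5.2 then gives $\tau_{L/2}\ge\mathrm{Tow}(h)$.

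Outside an event of probability $3\delta$, every round in $(t_1,\tau_{L/2}]$ has conditional probability at most $\delta$ of a value above $L/2$. A warm-up round has such a value with probability at most $L/2^n$. Both totals are below $1/10$.

**(ii)** Let $j=\lceil Kv\rceil$. We require three things in turn.

- The first pair is $\{\mathbf 0,\mathbf 1\}$. This has probability at least $2^{-n}$.
- The next $j-1$ rounds play $\mathbf 1$. Since $\underline N_i=1$, each has probability at least $(\frac14e^{-B^2/v})^n$ by (1).
- The following $j-1$ rounds play $\mathbf 0$. Each has probability at least $2^{-n}$, since arm $0$ leads everywhere.

At time $2j$ all counts equal $j$, with $V_{i,0}=0$ and $V_{i,1}=f(\mathbf 1)\le-1$. So L.3 holds. The event has probability at least
$$\exp\big(-n-n(j-1)(3+B^2/v)\big).\tag{6}$$
Since $j-1\le K_0v$, Theorem 5.2 gives the claim.

**(iii)** Repeat this argument with $K=400\log^{(h)}T$, which is admissible for large $T$. Then $\tau_{L/2}\ge v\exp^{(h)}(2\log^{(h)}T)\ge vT^2\ge T$. With $f$ and $v$ fixed, the bound (6) is $e^{-O(K)}=(\log^{(h-1)}T)^{-O(1)}$. ∎

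### C.3 Proof of Theorem 5.4

Take $m=\lfloor\gamma n\rfloor$. Place the counter path of Section B.2, without guards, in the first $4m$ coordinates, and set the other coordinates to zero. Define
$$g(y_k)=1+k/L,\qquad g(x)=100^{-|x|}\quad\text{off the path}.$$
Clearing any $1$ improves an off-path solution, so $g$ is unimodal. The rescaled objective $f=L(g-1)$ has a ladder, with $B=L$ and sampling variance $L^2v$. We show that a cold start reaches the hypotheses of Lemma C.1. All statistics refer to $g$ until the last step.

**One-round estimates.** Let $F=\mathbb E[g(x)]$ and $F_i=\mathbb E[x_ig(x)]$ for the next solution $x$, given the past. Put $\bar F=0.505^n$. For $y\ge0$, call a state *$y$-aligned* if
$$y/4-1/n\le Z_i\le2y\qquad\text{for all }i.$$
We claim that, for small $\gamma$ and large $n$, every $y$-aligned state satisfies
$$F_i\le0.06F,\qquad\bar F/3\le F\le2\bar Fe^{2ny},\qquad F\ge\bar Fe^{n/100}\ \text{ if }y\ge0.1.\tag{7}$$

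Let $p_i=\Phi(-Z_i)$, $o_i=p_i/(1-p_i)\le2$ and $P_0=\prod_i(1-p_i)$. Put
$$F^\circ=\mathbb E\,100^{-|x|}=P_0\prod_i\Big(1+\frac{o_i}{100}\Big)=\bar F\prod_i\Big(1+\frac{99}{101}\big(2\Phi(Z_i)-1\big)\Big).$$
With $\Lambda=2\Pr[x\in\{y_1,\dots,y_L\}]$, we have $F^\circ\le F\le F^\circ+\Lambda$ and $F_i\le0.02F^\circ+\Lambda$. So (7) follows from the last product formula once we show
$$\Lambda\le F^\circ/25.\tag{8}$$
There are two cases, separated by an absolute constant $y_*$.

- If $y\ge y_*$, then all $o_i\le1/500$. The weight count in Section B.2 gives $\Lambda\le2P_0\sum_{l\ge1}(8/500)^l\le P_0/25$.
- If $y<y_*$, then all $o_i$ are at least an absolute constant $c>0$. Here $\Lambda\le2P_03^{4m}$ and $F^\circ\ge P_0(1+c/100)^n$, which gives (8) for small $\gamma$.

**Concentration.** Let $\Sigma$ be the total reward so far, and let $\Sigma_i$ be the part earned in rounds with $x_i=1$. For adapted variables in $[0,2]$ whose conditional means sum to $A_t$, the exponential supermartingale with parameter $\pm1/25$ gives
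$$|\text{sum}-A_t|\le A_t/20+n\qquad\text{for all }t,\tag{9}$$
except with probability $2e^{-n/25}$. We assume (9) for $\Sigma$, each $\Sigma_i$ and each $N_{i,1}$, counted from round $3$.

**The initial period.** Let $t_a=\lceil e^{n/10}\rceil$. Equation (1) gives $|Z_i|\le\Sigma/\sqrt v$. While $\Sigma\le e^{-n/4}$, the state is therefore $(1/n)$-aligned, and $F\le15\bar F$. The first two rounds are marginally uniform, so their expected rewards obey the same bound. Since $15\bar Ft_a\le e^{-n/2}$, Markov's inequality for the stopped sum gives $\Sigma(t_a)\le e^{-n/4}$ with probability at least $1-e^{-n/4}$. We assume this as well.

**All positions move together.** For $t\ge t_a$ we have $\sqrt{vt}\ge e^{n/25}$. Define
$$Y=\frac{\Sigma}{\sqrt{vt}},\qquad q_i=\frac{N_{i,1}}t,\qquad\text{so that}\qquad Z_i=\frac{q_i\Sigma-\Sigma_i}{\sqrt{vt\,q_i(1-q_i)}}.$$
Let $t_1$ be the first time after $t_a$ at which $Y\ge Y_1:=e^{n/400}$. Then $Y\le2Y_1$ on $[t_a,t_1]$. We prove by induction that each state in this interval is $Y$-aligned. By the formula for $Z_i$, it suffices to show
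$$\Sigma_i\le\Sigma/8+3n\qquad\text{and}\qquad1/4\le q_i\le3/4.$$

The first bound follows from (9) and from $F_i\le0.06F$ in all earlier states. The upper bound on $q_i$ follows from (9) and $p_i\le0.51$.

For the lower bound, call a round after $t_a$ *fast* if it starts with $Y\ge0.1$. Every other round after the second has $p_i\ge\Phi(-0.2)>0.42$. By (9), it is enough to show that the number $j$ of fast rounds up to time $t$ is at most $t/10$.

Suppose that $Y$ first reaches $1/n$ at a time $t'\le t$, since otherwise $j=0$. Before $t'$ we have $F\le15\bar F$, so (9) gives $\sqrt{vt'}/n\le20\bar Ft'$. Hence
$$\sqrt{v/t}\le20n\bar F.\tag{10}$$
Each fast round has $F\ge\bar Fe^{n/100}$, while $\Sigma\le2Y_1\sqrt{vt}$. By (9) and (10),
$$j\le3Y_1e^{-n/100}\sqrt{vt}/\bar F\le60nY_1e^{-n/100}\,t\le t/10.$$
This completes the induction. Moreover, $F\ge\bar F/3$ and (9) imply $Y\ge\frac14\bar F\sqrt{t/v}-1$ on $[t_a,t_1]$. So $t_1$ is finite, and $t_1/v\le e^{2n}$.

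**Entering the ladder.** At time $t_1$ we have $\underline N_i\ge t_1/4$. Alignment and (10) give
$$V_{i,0}-V_{i,1}\ge\frac{Y_1}3\sqrt{\frac v{t_1}},\qquad V_{i,1}\le\frac{4\Sigma}{t_1}\le160nY_1\bar F\le\frac12.$$
In the units of $f$, every arm $1$ therefore has mean at most $-L/2\le-1$, and it trails by at least $D=(LY_1/3)\sqrt{v/t_1}$. Our bounds on $t_1/v$ give $e^{-n}\le D\le1$, and
$$\frac{D^2t_1}{L^2v}=\frac{e^{n/200}}9.$$
Here $K=\max\{(100nL)^{C_0},1/(L^2v)\}=e^{O(\gamma n)}$. For small $\gamma$, the last display exceeds $4K\log(3/D)$. Lemma C.1 and Theorem 5.2 now apply, and
$$\tau_{L/2}\ge\mathrm{Tow}(2^{m-2}),\qquad 2^{m-2}\ge2^{\gamma n-3}.$$

The good events fail with probability at most $2\delta+e^{-\Omega(n)}$. On them, the conditional probability of $g(x_t)>3/2$ is at most $1/50$ for $3\le t\le t_1$, by (8), and at most $\delta$ for $t_1<t\le\tau_{L/2}$. In the first two rounds the unconditional probability is at most $L/2^n$. Every round up to the stated tower, with its height rounded down to an integer, thus has $\Pr[g(x_t)>3/2]\le1/10$. Each such round contributes at least $0.45$ to the expected regret. ∎
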